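\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\lp}{\mathsf{LP}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}

\title{Multiagent MST Cover: Beating the Harmonic Bound\\ via Local Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multiagent MST cover problem, each of $k$ agents ranks the edges of a connected graph, and we look for the fewest edges that contain a minimum spanning tree of every agent. Li, Wu, Xu and Zhang gave a voting rule whose approximation ratio is the harmonic number $\cH_k=\ln k+\Theta(1)$. We improve the ratio to $\ln k-\ln\ln k+O(1)$. Our algorithm uses only the rankings, always meets its guarantee, and runs in expected polynomial time. It can be made deterministic when $k$ is fixed. We also show that, for an absolute constant $C$ and every sufficiently large fixed $k$, the ratio $\ln k-C\ln\ln k$ is unattainable in polynomial time unless $\mathsf{P}=\mathsf{NP}$. Under this assumption, the approximation threshold for $k$ agents is therefore $\ln k-\Theta(\ln\ln k)$.
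\end{abstract}

\section{Introduction}

Parties who share a network may disagree on which links are good, so that no single spanning tree is optimal for all of them. Li, Wu, Xu and Zhang~\cite{LWXZ} proposed to build a subgraph, as small as possible, in which every party finds one of her own minimum spanning trees (MSTs). They called this the \emph{multiagent MST cover problem} (MMCP). Their main theorem states that, with $k$ agents, repeatedly adding the edge that helps the most agents gives ratio $\cH_k=\sum_{j=1}^k 1/j$. They also showed that the leading term $\ln k$ is best possible unless $\mathsf{P}=\mathsf{NP}$. What remains to be determined is the second-order term, and we know of no bound better than $\cH_k$ for MMCP in the literature.

For set cover with $k$ \emph{elements}, Slav\'ik~\cite{Slavik} proved the ratio $\ln k-\ln\ln k+O(1)$. That result does not apply here: on $n$ vertices the agents have $k(n-1)$ units of demand, and $k$ only bounds how many units one edge can serve. In this respect MMCP resembles set cover with \emph{sets of size at most $k$}, where the published algorithms we know improve on $\cH_k$ by less than one~\cite{DF,FY,GLL}.

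A small example shows where a gain can come from. Two vertices are joined by many parallel edges. A fractional solution puts total mass $2$ on them, and mass $1$ on the favorite edges of each agent. If we select an edge of mass $x_e$ independently with probability $1-\ee^{-tx_e}$, an agent stays unsatisfied with probability $\ee^{-t}$. If instead we hold exactly $2t$ lotteries, each selecting one edge in proportion to its mass, this probability is only $4^{-t}$. The advantage fades when the edges an agent needs are spread over many unrelated lotteries. We hold the lotteries at the vertices of the graph, and show that few of an agent's needs can be spread over many vertices.

\subsection{Our Contributions}

We determine the order of the second term in the approximability of MMCP.

\medskip
\noindent{\bf Main Results.}
For every $k\ge2$, an MST cover of size at most $(\ln k-\ln\ln k+19)\cdot\opt$ can be computed in expected polynomial time (Theorem~\ref{thm:main}), and in deterministic polynomial time if $k$ is fixed (Theorem~\ref{thm:det}). Conversely, there is a constant $C$ such that, for every sufficiently large fixed $k$, no polynomial-time algorithm has ratio $\ln k-C\ln\ln k$ unless $\mathsf{P}=\mathsf{NP}$ (Theorem~\ref{thm:hard}).
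\medskip

The algorithm solves a linear program, samples $t$ times its value $\lp$ in expectation, and lets each agent add the edges she still lacks. With independent sampling, an agent lacks at most $(n-1)\ee^{-t}$ edges in expectation, which leads to ratio $\ln k+1$. With lotteries at the vertices, we prove that she lacks only $O(\lp\cdot\ee^{-t}/t)$ edges. The factor $1/t$ is the source of the term $-\ln\ln k$. The guarantee holds against $\lp$, and against this benchmark the coefficient of $\ln\ln k$ cannot be raised above $2$ (Proposition~\ref{prop:gap}).

We have not optimized the constant $19$, so our bound is below $\cH_k$ only for very large $k$. Running our algorithm together with the voting rule achieves the smaller of the two bounds. The improvement extends to construction costs within a bounded ratio of each other (Corollary~\ref{cor:cost}). We do not prove it for arbitrary costs or for general matroids, two extensions that are also treated in~\cite{LWXZ}.

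\subsection{Other Related Works}

\paragraph{Common Spanning Sets.}
The analysis in~\cite{LWXZ} rests on Wolsey's theorem on submodular cover~\cite{Wolsey}. Earlier, Harvey et al.~\cite{Harvey} studied the smallest set containing a basis of each of several matroids, and proved logarithmic upper and lower bounds on its approximability.

\paragraph{Set Cover with Small Sets.}
For unit costs and sets of size at most $k$, Duh and F\"urer~\cite{DF} obtained ratio $\cH_k-1/2$, and F\"urer and Yu~\cite{FY} raised the saving to about $0.64$ for large $k$. For general costs, Gupta, Lee and Li~\cite{GLL} saved $\Omega((\log^2k)/k)$. Trevisan~\cite{Trevisan} derived hardness $\ln k-O(\ln\ln k)$ from Feige's reduction~\cite{Feige}. The first half of our hardness proof is a version of their argument. What we add is an embedding into MMCP that increases the number of agents by only a polylogarithmic factor.

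\paragraph{Randomized Rounding.}
Sampling followed by repair is a standard way to round covering programs; see, e.g.,~\cite{Srinivasan}. Our bound for independent sampling is the Poisson clock argument of Calinescu et al.~\cite{CCPV}. The difference between $1-p$ and $\ee^{-p}$, which we exploit, also underlies Slav\'ik's bound. Our use of many independent samples, one of which is left out, is inspired by the proof of Haussler's packing theorem~\cite{Haussler}.

\subsection{Roadmap}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:hard} proves the lower bounds. Section~\ref{sec:alg}, which does not depend on Section~\ref{sec:hard}, contains the algorithm and its analysis. Section~\ref{sec:ext} treats derandomization and costs, and Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and $m$ edges. Parallel edges are allowed, and loops are not. We write $\partial v$ for the set of edges at $v$, and $x(S)=\sum_{e\in S}x_e$. Each agent $i\in[k]$ partitions $E$ into indifference classes $E_i^1,E_i^2,\ldots$, listed in increasing order of weight. An \emph{MST cover} is an edge set containing an MST of $G$ for every agent, and $\opt$ is the minimum size of an MST cover.

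\begin{definition}[Level Graph]
The \emph{level graph} $\Gamma_i$ is a disjoint union of multigraphs, one for each class. The nodes at level $\ell$ are the components of $(V,E_i^1\cup\dots\cup E_i^{\ell-1})$. The edges at level $\ell$ are those of $E_i^\ell$, each joining the nodes that contain its endpoints.
\end{definition}

Thus $\Gamma_i$ has edge set $E$ and may have loops. By the standard characterization behind Kruskal's algorithm, $T$ is an MST of agent $i$ if and only if it is a maximal forest of $\Gamma_i$. Let $f_i(H)$ be the size of a largest forest of $\Gamma_i$ inside $H$. This is the progress function of~\cite{LWXZ}, and it is submodular because it is a matroid rank function. The \emph{deficiency}
\[
g_i(H)=n-1-f_i(H)
\]
is the least number of edges that must be added to $H$ to satisfy agent $i$. Such edges are found by extending a maximal forest inside $H$ to a maximal forest of $\Gamma_i$.

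Let $\mathcal{P}_i$ be the convex hull of the incidence vectors of the MSTs of agent $i$. We use the relaxation
\begin{equation}\label{eq:lp}
\lp=\min\{x(E): x\ge y^i \text{ and } y^i\in\mathcal{P}_i \text{ for all } i\in[k]\}.
\end{equation}
Clearly $n-1\le\lp\le\opt$. Linear functions can be optimized over each $\mathcal{P}_i$ greedily, so~\eqref{eq:lp} is solvable in polynomial time by the equivalence of optimization and separation~\cite{GLS}. All of these objects depend only on the rankings.

\section{Hardness Results}\label{sec:hard}

In this section, we show that no algorithm can save more than $O(\ln\ln k)$.

\begin{theorem}\label{thm:hard}
There is a constant $C$ such that the following holds for every sufficiently large fixed $k$. Unless $\mathsf{P}=\mathsf{NP}$, MMCP with $k$ agents has no polynomial-time $(\ln k-C\ln\ln k)$-approximation, even on simple graphs with weights in $\{0,1\}$.
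\end{theorem}

A label cover instance consists of a bipartite graph with sides $A,B$, label sets $\Sigma_A,\Sigma_B$, and a map $\pi_{ab}:\Sigma_A\to\Sigma_B$ for each edge $ab$. A labeling satisfies $ab$ if $\pi_{ab}$ sends the label of $a$ to the label of $b$. The \emph{value} is the largest fraction of edges satisfied by a labeling.

\begin{lemma}[\cite{Feige,Raz}]\label{lem:lc}
There is $\gamma\in(0,1)$ such that, for every fixed $\ell\ge1$, it is $\mathsf{NP}$-hard to distinguish value $1$ from value at most $\gamma^\ell$ on instances with $|\Sigma_A|=7^\ell$, $|\Sigma_B|=2^\ell$, all degrees in $A$ equal to $3^\ell$, and all degrees in $B$ equal to $5^\ell$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix a large integer $h$, and put $q=h+1$ and $p=qh$. Choose $\ell=O(\ln h)$ with $5^\ell\ge q$ and $\gamma^\ell<1/(hq^2p^2)$, and take an instance from Lemma~\ref{lem:lc}.

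\emph{A covering problem.}
We need a family $\Omega$ of maps $\omega:\Sigma_B\to[q]$ with the following property: for every set of at most $p$ pairs $(\sigma,s)\in\Sigma_B\times[q]$ with distinct first coordinates, some $\omega\in\Omega$ has $\omega(\sigma)\ne s$ for all these pairs. A random map works for a given set with probability at least $(1-1/q)^p\ge\ee^{-h-1}$, and there are at most $(2^\ell q+1)^p$ sets. By a union bound, such a family exists with
\[
|\Omega|\le\ee^{h+1}p\ln(2^\ell q+1)+1 .
\]
It depends only on $h$.

For each $b\in B$, identify its neighbors with the field $\mathbb{F}$ of order $5^\ell$, and fix distinct $\xi_1,\dots,\xi_q\in\mathbb{F}$. A \emph{block} is a triple $\tau=(b,u,u')\in B\times\mathbb{F}^2$. Its \emph{members} are the neighbors $a_s=u+u'\xi_s$ of $b$, for $s\in[q]$. In a uniformly random block, each $a_s$ is uniform in $A$, and for $s\ne s'$ the members $a_s,a_{s'}$ are independent uniform neighbors of $b$. We say that $(a,\rho)\in A\times\Sigma_A$ \emph{serves} $(\tau,\omega)$ if $a=a_s$ and $\omega(\pi_{ab}(\rho))=s$ for some $s$. A set $X\subseteq A\times\Sigma_A$ is \emph{complete} if every $(\tau,\omega)$ is served by some pair in $X$.

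If the value is $1$, a satisfying labeling gives a complete set of size $|A|$: take $s$ to be the image under $\omega$ of the label of $b$.

Conversely, suppose that $X$ is complete and $|X|\le(h-1)|A|$. Let $X_a=\{\rho:(a,\rho)\in X\}$. By Markov's inequality, at least a $1/h$ fraction of the blocks have $\sum_s|X_{a_s}|\le p$. In such a block, the property of $\Omega$ forces $\pi_{a_sb}(X_{a_s})$ and $\pi_{a_{s'}b}(X_{a_{s'}})$ to intersect for some $s\ne s'$. One pair $(s,s')$ does so for at least a $1/(hq^2)$ fraction of all blocks. Draw two independent labelings $\phi,\phi'$ of $A$, choosing uniformly from $X_a$ whenever it is nonempty. Label $A$ by $\phi$, and label each $b$ by $\pi_{a'b}(\phi'(a'))$ for a random neighbor $a'$. The expected fraction of satisfied edges is at least $1/(hq^2p^2)>\gamma^\ell$. Hence, if the value is at most $\gamma^\ell$, every complete set has more than $(h-1)|A|$ pairs.

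\emph{The MMCP instance.}
Let $J=h(2+q^2 25^\ell)$. We may assume that $|A|\ge7^\ell J$, since smaller instances can be solved by enumeration. We may also assume that $A\times\Sigma_A$ is complete, since otherwise the value is not $1$. Each $a\in A$ is a member of at most $75^\ell$ blocks. We can therefore color the blocks greedily with $q75^\ell$ colors so that blocks of the same color have no common member.

The graph has vertex set $A\cup\{r\}\cup(\Sigma_A\times[J])$. Its \emph{choice edges} join every $a\in A$ to every $(\rho,j)$. Its \emph{frame edges} are a path through $\{r\}\cup(\Sigma_A\times[J])$, all edges $ar$ with $a\in A$, and all edges between distinct members of a common block. There are at most $25^\ell|A|$ blocks, and so at most $(2+q^2 25^\ell)|A|=J|A|/h$ frame edges.

There is one agent for each color $\chi$, each $\omega\in\Omega$ and each $j\in[J]$. She gives weight $0$ to the following edges, and weight $1$ to all others:
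\begin{itemize}
\item the path, and the edges $ar$ such that $a$ belongs to no block of color $\chi$;
\item for each block $\tau$ of color $\chi$, the edges between its members, and the edges from $a$ to $(\rho,j)$ such that $(a,\rho)$ serves $(\tau,\omega)$.
\end{itemize}
These edges connect the graph, so her MSTs have weight $0$. The only weight-$0$ edges leaving the member set of a block $\tau$ of color $\chi$ are the choice edges listed for $\tau$. It follows that, in any MST cover and for each $j$, the choice edges with index $j$ define a complete set. In the other direction, the frame together with $J$ copies of a complete set is an MST cover.

Thus $\opt\le(1+1/h)J|A|$ if the value is $1$, and $\opt>(h-1)J|A|$ if the value is at most $\gamma^\ell$. An $(h-2)$-approximation separates these cases. The number of agents is $q75^\ell|\Omega|J\le\ee^hh^{C'}$ for an absolute constant $C'$. Given a large $k$, take $h=\lfloor\ln k-C'\ln\ln k\rfloor$ and duplicate agents until there are exactly $k$. The theorem follows with $C=C'+1$.
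\end{proof}

For the relaxation~\eqref{eq:lp}, we get an explicit coefficient by placing a random hitting set instance in the graph used in~\cite{LWXZ}.

\begin{proposition}\label{prop:gap}
For every sufficiently large $k$, some instance with $k$ agents has
$\opt/\lp\ge\ln k-2\ln\ln k-\ln\ln\ln k-O(1)$.
\end{proposition}

\begin{proof}
Let $h\ge6$ be the largest integer with $3h^2\ee^{h+3}\ln h<k$. A fixed $h^2$-subset of $[h^3]$ misses a random $h^2$-subset with probability at least $(1-\frac1{h-1})^{h^2}\ge\ee^{-h-3}$. By a union bound over at most $h^{3h^2}$ sets, there are $h^2$-subsets $U_1,\dots,U_k$ with no hitting set of size $h^2$.

Take a path on $[h^3]$ and $h^4$ further vertices, each adjacent to the whole path. Agent $i$ gives weight $0$ to the path and to the edges between the further vertices and $U_i$, and weight $1$ to the rest. In an MST cover, the neighbors of each further vertex form a hitting set, so $\opt\ge h^4(h^2+1)$. Putting $1$ on the path edges and $h^{-2}$ on the others shows that $\lp\le h^3+h^5$. Hence $\opt/\lp\ge h$.
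\end{proof}

\section{Multi-Round Local Lottery Algorithm}\label{sec:alg}

This section proves our main result.

\begin{theorem}\label{thm:main}
For every instance of MMCP with $k\ge2$ agents, Algorithm~\ref{alg:main} runs in expected polynomial time and returns an MST cover of size at most $(\ln k-\ln\ln k+19)\cdot\lp$.
\end{theorem}

\paragraph{Algorithmic Framework.}
Let $x$ be feasible for~\eqref{eq:lp} and put $\eta=1/20$. Every vertex $v$ has $x(\partial v)\ge1$, and we give it $b_v=\lfloor x(\partial v)\rfloor$ \emph{delegates}. In one \emph{round}, each delegate of $v$ draws at most one edge, namely $e\in\partial v$ with probability
\[
\frac{\eta x_e}{2b_v}.
\]
These probabilities sum to at most $\eta$. All draws are independent, and edge $e$ is drawn $\eta x_e$ times per round in expectation. The \emph{volume} of $U\subseteq V$ is $\vol(U)=\sum_{v\in U}b_v$. We write $\beta=\vol(V)$, so that $n\le\beta\le2x(E)$.

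\subsection{The Complete Algorithm}

\begin{algorithm}[htb]
\caption{Multi-Round Local Lottery Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A connected graph $G$ and the rankings of $k\ge2$ agents.
\ENSURE An MST cover $H$.
\STATE Compute an optimal solution $x$ of~\eqref{eq:lp}, and set $t\gets\lceil\ln k-\ln\ln k\rceil+16$.
\REPEAT
\STATE Run $20t$ fresh rounds, and let $R$ be the set of edges drawn.
\STATE For each agent $i$, find a set $T_i$ of $g_i(R)$ edges with $g_i(R\cup T_i)=0$.
\STATE $H\gets R\cup T_1\cup\dots\cup T_k$.
\UNTIL{$|H|\le(t+2)\,x(E)$}
\RETURN $H$.
\end{algorithmic}
\end{algorithm}

The guarantee follows from a statement about a single agent.

\begin{proposition}\label{prop:key}
Let $x$ be feasible for~\eqref{eq:lp}, let $t\ge2$ be an integer, and let $R$ be the set of edges drawn in $20t$ rounds. Then every agent $i$ has
\[
\Ex\,g_i(R)\le\frac{\ee^{16-t}}{2t}\,x(E).
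\]
\end{proposition}

To prove it, we fix an agent, drop the index $i$, and fix $y\in\mathcal{P}_i$ with $y\le x$. The \emph{mass} of an edge set $S$ is $y(S)$. We make two changes for the analysis only.

First, we keep each draw of $e$ independently with probability $y_e/x_e$, which can only increase the deficiency. A delegate $d$ of $v$ now draws $e$ with probability $p_d(e)=\eta y_e/(2b_v)$ if $e\in\partial v$, and $p_d(e)=0$ otherwise. Thus $\sum_dp_d(e)=\eta y_e$. Let $R_j$ be the set of edges drawn in the first $j$ of these thinned rounds.

Second, for any two nodes in the same component of $\Gamma$, we add to $G$ an edge of mass $0$ between them, in the class of their level. Such edges are never drawn. They change neither the nodes of $\Gamma$ nor the value of $f$ on sets of original edges. We may therefore assume that every component of $\Gamma$ is complete.

\begin{definition}[Parts, Bundles and Skeleton]
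Let $H\subseteq E$. Its \emph{parts} are the components of the spanning subgraph of $\Gamma$ with edge set $H$. The volume of a part is the volume of the union of its nodes. The \emph{closure} $\cl H$ is the set of edges with both ends in one part. A \emph{bundle} of $H$ is a nonempty set consisting of all edges between two given distinct parts. The parts and bundles are the vertices and edges of a simple graph. The \emph{skeleton} of $H$ is a forest of maximum mass in this graph, with ties broken by a fixed rule that depends only on $\cl H$.
\end{definition}

Since the components of $\Gamma$ are complete, an intersection of closed sets is closed, and its parts are the nonempty intersections of their parts. Let $\mu(H)=y(E\setminus\cl H)$ be the mass of all bundles, and let $\nu(H)$ be the mass of the bundles outside the skeleton. As $y$ is a convex combination of maximal forests of $\Gamma$, we have $y(E)=n-1$ and
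\begin{equation}\label{eq:excess}
\mu(H)-g(H)=f(H)-y(\cl H)\ge0 .
\end{equation}
Write $D_j=\Ex\,g(R_j)$ and $M_j=\Ex\,\mu(R_j)$. The analysis has three steps.

\begin{enumerate}
\item The deficiency decays at least as fast as under independent sampling, and faster when $M_j$ is noticeably larger than $D_j$. This is proved in Section~\ref{sec:round}.

\begin{lemma}\label{lem:decay}
For every $j\ge0$ and every fixed $H\subseteq E$,
\[
\Ex\,g(H\cup R_j)\le\ee^{-j\eta}g(H),\qquad
D_{j+1}\le\ee^{-\eta}D_j,\qquad
D_j-D_{j+1}\ge\eta M_{j+1}.
\]
\end{lemma}

\item When $M_j$ is close to $D_j$, the skeleton carries most of the mass of the bundles. This is proved in Section~\ref{sec:skeleton}.

\begin{lemma}\label{lem:skeleton}
For every $j\ge20$, we have $\Ex\,\nu(R_j)\le2(M_j-D_j)$.
\end{lemma}

\item In that situation much of this mass is concentrated at few delegates, and the lotteries beat independent sampling. This is proved in Section~\ref{sec:gain}.

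\begin{lemma}\label{lem:gain}
Let $\alpha=1/(11\cdot10^6)$. If $j\ge20$, $D_j>0$ and $M_j\le\frac{17}{16}D_j$, then
\[
D_{j+1}\le\ee^{-\eta}D_j-\alpha\,\ee^{j\eta}D_j^2/\beta .
\]
\end{lemma}
\end{enumerate}

We first derive the proposition and the theorem from these lemmas.

\begin{proof}[Proof of Proposition~\ref{prop:key}]
We may assume that $D_{20t}>0$. Put $w_j=\ee^{j\eta}D_j/\beta$. By Lemma~\ref{lem:decay}, $1>w_0\ge w_1\ge\dots\ge w_{20t}>0$. We claim that
\begin{equation}\label{eq:rec}
\frac1{w_{j+1}}\ge\frac1{w_{j-1}}+\alpha\qquad\text{for }20\le j<20t .
\end{equation}
If $M_j>\frac{17}{16}D_j$, then Lemma~\ref{lem:decay} gives
$w_{j-1}\ge\ee^{-\eta}(1+\frac{17}{16}\eta)w_j\ge1.001\,w_j$.
Hence $1/w_j\ge1/w_{j-1}+0.001$. Otherwise, Lemma~\ref{lem:gain} gives $w_{j+1}\le w_j(1-\alpha w_j)$, and hence $1/w_{j+1}\ge1/w_j+\alpha$. In both cases~\eqref{eq:rec} follows by monotonicity.

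Summing~\eqref{eq:rec} over the $10(t-1)\ge5t$ even values of $j$ yields $w_{20t}\le1/(5\alpha t)$. Since $\beta\le2x(E)$ and $2/(5\alpha)=4.4\cdot10^6<\ee^{16}/2$, we get
\[
\Ex\,g_i(R)\le D_{20t}=\beta\,\ee^{-t}w_{20t}\le\frac{\ee^{16-t}}{2t}\,x(E).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every iteration produces an MST cover in polynomial time, and $\Ex|R|\le t\cdot\lp$. Our choice of $t$ satisfies $k\ee^{16-t}\le\ln k\le2t$. Proposition~\ref{prop:key} therefore gives
\begin{equation}\label{eq:total}
\Ex|H|\le\Ex\Big[|R|+\sum_{i=1}^kg_i(R)\Big]\le(t+1)\cdot\lp .
\end{equation}
By Markov's inequality, an iteration passes the test with probability at least $1/(t+2)$. Finally, $t+2\le\ln k-\ln\ln k+19$.
\end{proof}

\subsection{Progress in One Round}\label{sec:round}

We compare one round with independent sampling. Let $S_d$ be the set of at most one edge drawn by delegate $d$. Let $Z_d$ contain each edge $e$ independently with probability $1-\ee^{-p_d(e)}$. We take all these sets independent, and put $S=\bigcup_dS_d$ and $Z=\bigcup_dZ_d$.

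\begin{lemma}\label{lem:compare}
Fix $H\subseteq E$ and a family $\cC$ of disjoint nonempty edge sets, each contained in a bundle of $H$. Let $\cC^*$ consist of the members of $\cC$ that are disjoint from $\cl(H\cup S\cup Z)$. Then
\[
\Ex\,g(H\cup S)\le\ee^{-\eta}g(H)-\frac13\,\Ex\sum_{C\in\cC^*}\sum_dp_d(C)^2 .
\]
\end{lemma}

\begin{proof}
Give each edge $e$ an independent exponential clock of rate $y_e$, and let $Z(s)$ be the set of edges whose clocks have rung by time $s$. Adding one edge lowers $g$ by one exactly when the edge is outside the current closure. So, by~\eqref{eq:excess},
\[
\frac{\mathrm d}{\mathrm ds}\,\Ex\,g(H\cup Z(s))=-\Ex\,\mu(H\cup Z(s))\le-\Ex\,g(H\cup Z(s)).
\]
Since $Z$ is distributed as $Z(\eta)$, we obtain $\Ex\,g(H\cup Z)\le\ee^{-\eta}g(H)$.

Now replace $Z_d$ by $S_d$, one delegate at a time. When treating $d$, condition on the current sets of all other delegates, and let $H'$ be their union with $H$. Each member of $\cC$ is either contained in $\cl H'$ or contained in a bundle of $H'$. Let $\cC'$ be the family of members of the second kind. Because $H'\subseteq H\cup S\cup Z$, we have $\cC'\supseteq\cC^*$.

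Adding $S_d$ to $H'$ lowers $g$ by exactly $p_d(E\setminus\cl H')$ in expectation. Adding $Z_d$ lowers $g$ by at most the number of members of $\cC'$ that it meets, plus the number of its edges outside $\cl H'\cup\bigcup\cC'$. The expected advantage of $S_d$ over $Z_d$ is thus at least
\[
\sum_{C\in\cC'}\big(p_d(C)-1+\ee^{-p_d(C)}\big)\ge\frac13\sum_{C\in\cC'}p_d(C)^2,
\]
where we used $u-1+\ee^{-u}\ge u^2/2-u^3/6\ge u^2/3$ for $u\in[0,1]$. Taking expectations and summing over $d$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
The first two inequalities follow from Lemma~\ref{lem:compare} with $\cC=\emptyset$, applied round by round. For the third, reveal the draws of round $j+1$ one at a time. If $H'\subseteq R_{j+1}$ is the set of edges drawn before the turn of $d$, then this turn lowers $g$ in expectation by $\Ex\,p_d(E\setminus\cl H')\ge\Ex\,p_d(E\setminus\cl R_{j+1})$. The right-hand sides sum to $\eta M_{j+1}$.
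\end{proof}

\subsection{Mass Outside the Skeleton}\label{sec:skeleton}

For $e\notin\cl H$, let $\theta(H,e)=\max\{0,1-y(C)\}$, where $C$ is the bundle of $H$ containing $e$. For $e\in\cl H$, let $\theta(H,e)=0$. As $H$ grows, the bundle of $e$ grows until $e$ enters the closure. Hence $\theta(H,e)$ is nonincreasing in $H$. Put $\Lambda(H)=\sum_ey_e\theta(H,e)$.

\begin{proof}[Proof of Lemma~\ref{lem:skeleton}]
It suffices to prove the two inequalities
\begin{equation}\label{eq:two}
\nu(H)\le\Lambda(H)+\mu(H)-g(H)\ \text{ for all }H,
\qquad
j\eta\,\Ex\,\Lambda(R_j)\le M_j-D_j ,
\end{equation}
because $j\eta\ge1$.

For the first, draw a maximal forest $T$ of $\Gamma$ with edge marginals $y$. Among the bundles of $H$ that $T$ meets, select $g(H)$ bundles forming a forest on the parts of $H$. This is possible because $T$ connects each component of $\Gamma$. If $u_C$ is the probability that bundle $C$ is selected, then $u_C\le y(C)$ and $\sum_Cu_C=g(H)$. The skeleton has maximum mass, so $\nu(H)\le\sum_Cy(C)(1-u_C)$. Moreover,
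\[
y(C)(1-u_C)\le y(C)\max\{0,1-y(C)\}+y(C)-u_C .
\]
For $y(C)\ge1$ this is immediate. For $y(C)<1$, write the left side as $y(C)(1-y(C))+y(C)(y(C)-u_C)$. Summing over $C$ gives the first inequality.

For the second, index by $a$ the draws in the first $j$ rounds. Let $e_a$ be the outcome of draw $a$, and let $R^{-a}$ be the set of edges obtained in the other draws. Put $\theta_a=\theta(R^{-a},e_a)$, with $\theta_a=0$ if the draw is empty, and let $I=\{a:\theta_a>0\}$. For $a\in I$, the edge $e_a$ is drawn only once and is a bridge of $R_j$ in $\Gamma$. The edges between its two sides form a bundle $C_a$ of $R^{-a}$, and $y(C_a)=1-\theta_a$.

Deleting these bridges from $R_j$ leaves a set $R'$ with $f(R')=f(R_j)-|I|$. The ends of any edge of $\cl R_j\setminus\cl R'$ are separated by one of the deleted bridges, so this edge lies in some $C_a$. Consequently,
\[
y(\cl R_j)\le f(R')+\sum_{a\in I}y(C_a)=f(R_j)-\sum_a\theta_a .
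\]
By~\eqref{eq:excess}, $M_j-D_j\ge\sum_a\Ex\,\theta_a$. If draw $a$ is made by delegate $d$, then independence and the monotonicity of $\theta$ give
\[
\Ex\,\theta_a=\sum_ep_d(e)\,\Ex\,\theta(R^{-a},e)\ge\sum_ep_d(e)\,\Ex\,\theta(R_j,e).
\]
Over all draws, the right-hand sides sum to $j\eta\,\Ex\,\Lambda(R_j)$. This proves~\eqref{eq:two}.
\end{proof}

\subsection{Concentration at Few Delegates}\label{sec:gain}

Parts at different levels overlap in $V$, so their total volume may far exceed $\beta$. Nevertheless, the edges between large parts account for little progress.

\begin{lemma}\label{lem:large}
Let $F$ be closed and let $z>0$. Let $W$ be the set of edges that join two distinct parts of $F$, both of volume greater than $z$. Then $g(F\cup W)\ge g(F)-\beta/z$.
\end{lemma}

\begin{proof}
Choose $W'\subseteq W$ of size $g(F)-g(F\cup W)$ that forms a forest on the parts of $F$. Insert all edges into the empty graph on $V$, class by class. Within a class, insert first the edges of $F$, then those of $W'$, and then the rest. Each edge of $W'$ then merges two components of volume greater than $z$. Consider the sum of $\max\{0,\vol(U)/z-1\}$ over the current components $U$. It lies between $0$ and $\beta/z$, never decreases, and increases by $1$ at each edge of $W'$. Hence $|W'|\le\beta/z$.
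\end{proof}

We apply this lemma to the common refinement of about $\ee^{j\eta}$ independent copies of the sample. The refinement has so many parts that most of its deficiency is due to small ones, while each copy remains responsible for its own share of the bundles.

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Write $D=D_j$, $M=M_j$ and $s=j\eta$. Let $F_1=\cl R_j$, and let $F_2,F_3,\dots$ be independent copies of $F_1$, also independent of later rounds. Put $a_N=\Ex\,g(F_1\cap\dots\cap F_N)$. The empty intersection is $E$, so $a_0=0$.

\emph{Choosing the number of copies.}
For $F=F_1\cap\dots\cap F_N$, submodularity of $f$ gives
\[
g(F\cap F_{N+1})\ge g(F)+g(F_{N+1})-g(F\cup F_{N+1}).
\]
Taking expectations and using Lemma~\ref{lem:decay}, we get $a_{N+1}\ge(1-\ee^{-s})a_N+D$. Also $g(F)\le\mu(F)\le\sum_{r=1}^N\mu(F_r)$. Therefore
\[
ND\Big(1-\frac{(N-1)\ee^{-s}}2\Big)\le D\sum_{r=0}^{N-1}(1-\ee^{-s})^r\le a_N\le NM .
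\]
Let $N_0=\lceil\ee^s/8\rceil$. The $N_0$ increments $a_N-a_{N-1}$ with $N_0\le N\le2N_0-1$ sum to at most $2N_0M$, and each such $N$ has $N-1\le\ee^s/4$. We can thus fix $N$ with
\begin{equation}\label{eq:N}
N\ge\ee^s/8,\qquad a_N\ge\tfrac78ND,\qquad a_N-a_{N-1}\le2M\le\tfrac{17}8D .
\end{equation}

Let $F=F_1\cap\dots\cap F_N$ and $z=64\beta/(D\ee^s)$, so that $\beta/(zN)\le D/8$. For each $r\in[N]$, a bundle of $F$ is contained either in $F_r$ or in a bundle of $F_r$. Call a bundle of $F$ \emph{good for $r$} if
\begin{itemize}
\item[(i)] it is contained in $F_{r'}$ for every $r'\in[N]\setminus\{r\}$;
\item[(ii)] it is contained in a bundle of the skeleton of $F_r$;
\item[(iii)] at least one of the two parts of $F$ that it joins has volume at most $z$.
\end{itemize}
Let $\cC$ be the family of bundles that are good for $1$.

\emph{Good bundles have large total mass.}
By~\eqref{eq:excess} and Lemma~\ref{lem:large}, the bundles satisfying (iii) have total mass
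\[
y(E\setminus(F\cup W))\ge\mu(F\cup W)\ge g(F)-\beta/z .
\]
The edges that lie outside at least two of $F_1,\dots,F_N$ have mass at most
\[
\sum_r\mu(F_r)-\mu(F)\le\sum_r\mu(F_r)-g(F).
\]
The edges that lie in a non-skeleton bundle of some $F_r$ have mass at most $\sum_r\nu(F_r)$. After we discard these two sets of edges, every remaining bundle satisfying (iii) is good for exactly one $r$. The total mass of the good bundles is therefore at least
\[
2g(F)-\sum_r\big(\mu(F_r)+\nu(F_r)\big)-\beta/z .
\]
By symmetry among the copies, Lemma~\ref{lem:skeleton} and~\eqref{eq:N},
\begin{equation}\label{eq:mass}
\Ex\sum_{C\in\cC}y(C)\ge\frac{2a_N}N-M-2(M-D)-\frac\beta{zN}
\ge\Big(\frac74-\frac{17}{16}-\frac18-\frac18\Big)D=\frac7{16}D .
\end{equation}

\emph{There are few good bundles.}
Let $F'=F_2\cap\dots\cap F_N$. We claim that $\cC$ is a forest on the parts of $F$. By (i), a cycle in $\cC$ would stay inside one part of $F'$. Distinct parts of $F=F'\cap F_1$ inside one part of $F'$ lie in distinct parts of $F_1$. By (ii), the cycle would then give a cycle in the skeleton of $F_1$, which is impossible. As this forest lies inside $F'$, we have $|\cC|\le g(F)-g(F')$. Hence
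\begin{equation}\label{eq:count}
\Ex|\cC|\le a_N-a_{N-1}\le\tfrac{17}8D .
\end{equation}

\emph{The next round.}
Condition on $R_j,F_2,\dots,F_N$, and apply Lemma~\ref{lem:compare} to round $j+1$ with $H=R_j$ and the family $\cC$. The expectations below are over all the randomness. The members of $\cC\setminus\cC^*$ have total mass at most $\mu(R_j)-\mu(R_j\cup S\cup Z)$. Moreover,
\[
\Ex\,\mu(R_j\cup S\cup Z)\ge\Ex\,g(R_j\cup S\cup Z)\ge D-\Ex\,|(S\cup Z)\setminus F_1|\ge D-2\eta M .
\]
The expected mass lost is thus at most $M-D+2\eta M\le\frac3{16}D$. By~\eqref{eq:mass}, $\Ex\sum_{C\in\cC^*}y(C)\ge D/4$. The Cauchy--Schwarz inequality and~\eqref{eq:count} now give
\[
\Ex\sum_{C\in\cC^*}y(C)^2\ge\frac{(D/4)^2}{17D/8}=\frac D{34}.
\]

For $C\in\cC$, take a part of volume at most $z$ as in (iii). Every edge of $C$ has exactly one endpoint among the vertices of this part. These vertices have at most $z$ delegates in total, and the values $p_d(C)$ of those delegates sum to $\eta y(C)/2$. So $\sum_dp_d(C)^2\ge\eta^2y(C)^2/(4z)$. Lemma~\ref{lem:compare} yields
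\[
\ee^{-\eta}D-D_{j+1}\ge\frac{\eta^2}{12z}\cdot\frac D{34}
=\frac{\ee^sD^2}{400\cdot408\cdot64\,\beta}\ge\frac{\alpha\,\ee^sD^2}\beta .\qedhere
\]
\end{proof}

\section{Extensions}\label{sec:ext}

This section removes the randomness when $k$ is fixed, and then allows unequal construction costs.

\subsection{A Deterministic Algorithm for a Fixed Number of Agents}

\begin{theorem}\label{thm:det}
For every fixed $k\ge2$, an MST cover of size at most $(\ln k-\ln\ln k+19)\cdot\lp$ can be computed in deterministic polynomial time.
\end{theorem}

\begin{proof}
We return to the original graph and the unthinned draws of Algorithm~\ref{alg:main}. The deficiency $g_i(R)$ is the number of parts of $R$ in $\Gamma_i$ minus the number of components of $\Gamma_i$. Define $\hat g_i(R)$ in the same way, but count only the parts of $R$ that have at most $k$ nodes. Every larger part contributes at least $k$ to $f_i(R)\le n-1$. Hence
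\[
\hat g_i(R)\le g_i(R)\le\hat g_i(R)+(n-1)/k .
\]
For a nonempty node set $U$, M\"obius inversion over the partitions $\pi$ of $U$ gives
\[
\mathbf 1[U\text{ is a part of }R]=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\;\mathbf 1[\text{no edge of }R\text{ leaves any class of }\pi].
\]
Each event on the right says that $R$ avoids a fixed edge set. Its probability is a product over the draws, also after some outcomes have been fixed. Since $\Gamma_i$ has at most $mn$ nodes, conditional expectations of $|R|+\sum_i\hat g_i(R)$ can be computed in polynomial time for fixed $k$.

Fix the draws one by one without increasing this conditional expectation. By~\eqref{eq:total}, the resulting set has $|R|+\sum_i\hat g_i(R)\le(t+1)\cdot\lp$. After the repair step, the cover has at most $(t+1)\cdot\lp+n-1\le(t+2)\cdot\lp$ edges.
\end{proof}

\subsection{Construction Costs of Bounded Ratio}

\begin{corollary}\label{cor:cost}
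Suppose that $k\ge2$ and each edge has a rational construction cost $c_e\in[1,\rho]$, where $\rho$ is part of the input. An MST cover whose total cost is at most $\ln k-\ln\ln k+\ln\rho+19$ times the minimum can be computed in expected polynomial time.
\end{corollary}

\begin{proof}
Let $x$ minimize $L=\sum_ec_ex_e$ subject to the constraints of~\eqref{eq:lp}. Then $x\le\mathbf 1$ and $x(E)\le L$. Run the lotteries with $t=\lceil\ln k-\ln\ln k+\ln\rho\rceil+16$. The sample has expected cost at most $tL$. By Proposition~\ref{prop:key}, the repair has expected cost at most $\rho k\,\ee^{16-t}x(E)/(2t)\le L$. Repeat until the total cost is at most $(t+2)L$, as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:concl}

We have lowered the approximation ratio of multiagent MST cover from $\cH_k$ to $\ln k-\ln\ln k+O(1)$, and shown that a saving of order $\ln\ln k$ is the most that is possible unless $\mathsf{P}=\mathsf{NP}$.

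The exact coefficient of $\ln\ln k$ remains open. For the integrality gap of~\eqref{eq:lp}, our bounds place it between $1$ and $2$. It is also open whether our ratio can be achieved deterministically when $k$ is part of the input. Finally, the proof uses that all agents' matroids come from one graph, and that the edges have comparable costs. We do not know whether a saving of order $\ln\ln k$ is possible without these assumptions.

\end{document}
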